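# Coding Manifolds with Sparse Dictionaries and Additive Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the reconstruction error of an $s$-sparse dictionary can decay with its number $k$ of atoms, for data on a $d$-manifold of positive reach in a high-dimensional space. Sharp rates were known for $s=1$, and tangent planes give an upper bound for $s>d$. We show that for $s\le d$ the worst-case squared error is, up to logarithmic factors,
$$k^{-\frac4d\left(1-\binom ds/\binom{2d}s\right)},$$
and that it is $k^{-4/d}$ for every fixed $s>d$. For additive quantizers with $s$ codebooks it is $k^{-\frac4d(1-2^{-s})}$. These rates are attained by dictionaries learned from samples in polynomial time. The lower bounds hold for all atoms and all encoders, as soon as the ambient dimension is of order $\log k$.

## 1 Introduction

Two common models of high-dimensional data are that they are sparse in a dictionary, and that they lie on a low-dimensional manifold. This paper concerns the cost of describing the second kind of structure by the first. If the data lie on a $d$-manifold, and each point may use $s$ out of $k$ atoms, how small can the error be?

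The question has become prominent through sparse autoencoders. Gao et al. [9] observe that their error follows a power law in $k$, with an exponent that depends on $s$. Michaud et al. [17] model how atoms are divided among feature manifolds, and the exponent for a single manifold is an input to their model. Zaher et al. [24] relate measured exponents to intrinsic dimension and curvature, and interpret them through tangent-plane approximation. The same question arises for residual, product and additive quantizers [13, 12, 4], which represent a point as a sum of $s$ codewords.

To our knowledge, the optimal exponent was not known for any $2\le s\le d$. In this range a code has too few atoms to describe a tangent plane, but there are about $k^s$ supports to choose from. We find the exponent for every $d$ and $s$, for both kinds of code.

Section 2 defines the problem and Section 3 reviews the known rates. Section 4 states and discusses the results. All proofs are in the appendices.

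## 2 Coding Manifolds

Let $\mathcal X=\mathbb R^D$, or $\mathcal X=\ell_2$ if $D=\infty$. Let $\mu$ be a probability measure on a $d$-manifold $M\subset\mathcal X$. A *dictionary* $\mathbf a$ of size $k$ consists of a bias $a_0\in\mathcal X$ and a list of atoms $a_1,\dots,a_k\in\mathcal X$. It represents a set of points $\Sigma_s(\mathbf a)$, defined below. Its reconstruction error, and the best error at size $k$, are
$$\mathcal E_\mu(\mathbf a)=\int \operatorname{dist}^2\big(x,\Sigma_s(\mathbf a)\big)\,d\mu(x),\qquad \mathcal E^*_{k,s}(\mu)=\inf_{\mathbf a}\mathcal E_\mu(\mathbf a).$$

### 2.1 Using Sparse and Additive Codes for Manifold Approximation

**Sparse codes.** Here
$$\Sigma_s(\mathbf a)=\Big\{a_0+\sum_{i\in S}c_ia_i:\ S\subset\{1,\dots,k\},\ |S|=s,\ c_i\in\mathbb R\Big\}.$$
Neither the atoms nor the coefficients need be bounded. Any autoencoder with an affine decoder, $k$ latents and at most $s$ active latents per input has error at least $\mathcal E^*_{k,s}(\mu)$.

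**Additive codes.** The definition is the same, with every $c_i$ equal to $1$. This includes residual, product and additive quantizers with $s$ codebooks of total size $k$.

### 2.2 The Scaling Exponent

To treat the two codes together, set
$$e_j=\begin{cases}\max\{d-j,0\}&\text{for sparse codes,}\\ d&\text{for additive codes,}\end{cases}\qquad \theta=\prod_{j=0}^{s-1}\frac{e_j}{d+e_j},\qquad \alpha=\frac4d(1-\theta).\tag{1}$$
For additive codes $\theta=2^{-s}$. For sparse codes $\theta=\binom ds/\binom{2d}s$ if $s\le d$, and $\theta=0$ otherwise.

## 3 Reconstruction Properties of Dictionaries

Generalization bounds for dictionary learning [16, 21] compare a learned dictionary with the best one in a class. They do not give the error of the best one. For that error, two cases are well studied.

With one atom per point, the problem is essentially quantization on a manifold, and the rate is $k^{-2/d}$ [11, 5]. With $d+1$ atoms per point, one can describe a tangent plane. Canas, Poggio and Rosasco [5] prove that $k$ tangent planes give error $O(k^{-4/d})$, and we use this approximation when $s>d$. Local coordinate coding [23] and geometric multi-resolution analysis [2, 15] also rest on local affine approximation.

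The next example shows what can be gained in between.

**Example 1.** Let $d=s=2$. Spend $k$ atoms on a net of the surface, so that each point is a net point plus a nearly tangent offset of length $O(k^{-1/2})$. Spend $k$ more on a net of the unit tangent vectors. These form a three-dimensional family, so the direction of the offset is found to accuracy $O(k^{-1/3})$. The squared error is $O(k^{-5/3})$, compared with $k^{-1}$ for one atom and $k^{-2}$ for three. The gain comes from sharing each direction among many net points.

Such sharing is familiar in computer arithmetic, as the bipartite and multipartite table methods for evaluating a function of one variable [6, 7]. For $d=1$ and additive codes, our construction is that method.

The main difficulty is to prove that no other way of sharing does better. Counting the available sums gives only the lower bound $k^{-2s/d}$ for additive codes. Rank arguments give nothing once $k\ge D$. Nor may one assume that atoms are local, since an atom can serve distant parts of the manifold and be partly cancelled by other atoms.

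## 4 Main Results

**Contributions.**

(a) We construct dictionaries with error $O(k^{-\alpha})$, and learn them from samples with bounds independent of the ambient dimension.

(b) We prove that the exponent $\alpha$ is optimal for every $d$ and $s$ in high ambient dimension. The lower bound covers dictionaries that are exponentially overcomplete.

We use the class of manifolds of [8], rescaled to unit reach.

**Assumption 1.** $M\subset\mathcal X$ is a compact $C^2$ submanifold without boundary, of dimension $d$ and volume at most $V$. Its reach is at least $1$: every point at distance less than $1$ from $M$ has a unique nearest point in $M$.

Each result holds for both kinds of code, with the corresponding $\alpha$ from (1).

### 4.1 Approximation and Learning Rates

**Theorem 1.** *Under Assumption 1, there is $C=C(d,s,V)$ such that, for every $k\ge C$, some dictionary of size $k$ satisfies*
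$$\sup_{x\in M}\operatorname{dist}^2\big(x,\Sigma_s(\mathbf a)\big)\le Ck^{-\alpha}.$$
*The coefficients can be taken in $[0,1]$.*

**Theorem 2.** *Under Assumption 1, let $D<\infty$, and let $\mu$ have density at least $\lambda>0$ with respect to the volume measure. There are $C=C(d,s,V,\lambda)$ and an algorithm that, given $k\ge C$ and $n\ge C$ independent samples, returns a dictionary $\hat{\mathbf a}$ of size $k$ with*
$$\mathbb P\Big[\mathcal E_\mu(\hat{\mathbf a})\le C\Big(k^{-\alpha}+\big(\tfrac{\log n}n\big)^{4/d}\Big)\Big]\ge1-\frac1n.$$
*For fixed $d,s,V,\lambda$, both learning and encoding take time polynomial in $n,k,D$.*

**Remark 1.** Of order $k^{1-\theta}\log k$ samples suffice for the rate $k^{-\alpha}$. When $\theta>0$, this is asymptotically fewer samples than atoms.

### 4.2 Lower Bounds

**Theorem 3.** *For every $d$ there is $V_d$ with the following property. For each $d+2\le D\le\infty$, there is a manifold satisfying Assumption 1 with $V=V_d$, whose uniform distribution $\mu$ obeys*
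$$\mathcal E^*_{k,s}(\mu)\ge c\,k^{-\alpha-C/D}(\log k)^{-28}$$
*for every $s$, whenever $k\ge C$ and $D\ge C$. Here $c,C>0$ depend only on $d$ and $s$.*

If $D\ge\log k$, the factor $k^{-C/D}$ is bounded below, so Theorems 1 and 3 match up to logarithms. The manifold depends on neither $k$ nor $s$, which gives the following.

**Corollary 1.** *There is a $d$-manifold in $\ell_2$, satisfying Assumption 1, whose uniform distribution has*
$$\lim_{k\to\infty}\frac{\log\mathcal E^*_{k,s}(\mu)}{\log k}=-\alpha\qquad\text{for every } s.$$
*No distribution on a manifold satisfying Assumption 1 has a slower exponent.*

**Remark 2.** A correction of order $1/D$ cannot be omitted in general. For sparse codes with $s\ge d+2$, half the atoms can form a net of the unit sphere of $\mathbb R^D$. Applying one of them to the residual reduces the error by a further factor $O(k^{-2/(D-1)})$.

### 4.3 Discussion

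The tangent-plane exponent $4/d$ requires sparsity $d+1$, and no smaller sparsity attains it. Nevertheless $\theta\le2^{-s}$, so seven active atoms give more than 99% of this exponent in every dimension. With an unrestricted encoder, sparsity far below the intrinsic dimension causes no error floor and little loss in the exponent.

For quantization the conclusion is negative. An additive code uses about $s\log_2k$ bits, with which an unstructured quantizer would reach error $k^{-2s/d}$. In high ambient dimension, no fixed number of codebooks improves on the exponent $4/d$ in the worst case.

The results are asymptotic in $k$, and we have not optimized the constants or the logarithm. We do not determine the exponent for smoother classes of manifolds, or its exact dependence on a fixed $D$. Our encoder uses projection and rounding, and we do not claim that a one-layer encoder attains the same rate.

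## A Methodology and Derivation of Results

Constants $c,C>0$ may change from line to line. They depend only on $d$ and $s$, and in Appendix B also on $V$ and $\lambda$. We write $|\cdot|$ for Lebesgue measure and for the size of a finite set.

When $\theta>0$, both bounds use one sequence of scales. Given $0<r_s\le R$, define $r_{s-1},\dots,r_0$ by
$$r_j^{\,d+e_j}=R^d\,r_{j+1}^{\,e_j},\qquad\text{equivalently}\qquad (r_j/r_{j+1})^{e_j}=(R/r_j)^d.\tag{2}$$
Each $r_j$ is a weighted geometric mean of $R$ and $r_{j+1}$. Hence
$$r_s\le\dots\le r_0\le R,\qquad r_0=R^{1-\theta}r_s^{\theta}.\tag{3}$$

The meaning of (2) is as follows. Suppose the target distance is $h^2$, and $j$ atoms leave a tangent residual of length $r_j$. The next atom must be adapted to the manifold at scale $h^2/r_j$. Each region of that size can be given $k(h^2/r_j)^d$ atoms, which equals $(R/r_j)^d$ for $R=k^{1/d}h^2$. These atoms have to resolve $e_j$ degrees of freedom.

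The lower bound shows that every dictionary is subject to this accounting. It uses cell sampling from data structure lower bounds [20, 18, 14], and the dichotomy between spread families and popular subsets from the sunflower lemma [3]. Fixing atoms in successive rounds resembles probe elimination for predecessor search [19]. To get the exact exponent with real coefficients, we follow all $d$ widths of the set of points that share given atoms.

## B Upper Bounds

**Lemma 1.** *Let $\phi:[0,1]^d\to\mathcal X$ have a derivative with $\|\phi'\|+\operatorname{Lip}(\phi')\le C$. Suppose that $\phi$ and $\phi'$ can be evaluated with errors at most $C\varepsilon^2$ and $C\varepsilon$, respectively. For every $K\ge1$, one can construct $CK$ atoms that represent every $\phi(u)$ to within $C(K^{-\alpha/2}+\varepsilon^2)$, with zero bias and coefficients in $[0,1]$.*

*Proof.* Put $h=K^{-(1-\theta)/d}$, so that $h^2=K^{-\alpha/2}$. First take $\varepsilon=0$. If $\theta=0$, use the atoms $\phi(z)$ and $\pm h\,\partial_i\phi(z)$ for $z$ in a grid of mesh $h$. Taylor's formula gives the claim.

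If $\theta>0$, apply (2) with $r_s=h^2$ and $R=K^{1/d}h^2$. Then $r_0=h$ and $r_1=K^{-1/d}$. Write $u=z+v_1$, where $z$ is in a grid of mesh $r_1$ and $\|v_1\|_\infty\le r_1$. For $j=1,\dots,s-1$, we decompose
$$v_j=c_jw_j+v_{j+1},\qquad\|w_j\|_\infty\le r_j,\qquad\|v_{j+1}\|_\infty\le r_{j+1}.$$

- For additive codes, let $c_j=1$. Obtain $w_j$ by rounding each coordinate of $v_j$ toward zero to a multiple of $r_{j+1}$.
- For sparse codes, let $c_j=\|v_j\|_\infty/r_j$. If $c_j=0$, let $w_j=0$. Otherwise one coordinate of $v_j/c_j$ equals $\pm r_j$. Keep that coordinate and round the others as above to obtain $w_j$. The kept coordinate vanishes in $v_{j+1}$, and zero coordinates stay zero. By induction, at most $d-j$ nonzero coordinates are rounded at step $j$.

In both cases $w_j$ belongs to a fixed set of at most $C(r_j/r_{j+1})^{e_j}$ vectors. Let $z_j$ be the point nearest to $u$ in a grid of mesh $h^2/r_j\le1$. Represent $\phi(u)$ by
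$$\phi(z)+\sum_{j=1}^{s-1}c_j\,\phi'(z_j)w_j.$$
There are at most $CK$ atoms $\phi(z)$. By (2), the number of atoms $\phi'(z_j)w_j$ at step $j$ is at most $C(r_j/h^2)^d(R/r_j)^d=CK$. The error equals
$$\big[\phi(u)-\phi(z)-\phi'(u)v_1\big]+\sum_{j=1}^{s-1}c_j\big[\phi'(u)-\phi'(z_j)\big]w_j+\phi'(u)v_s.$$
Its norm is at most $Cr_1^2+C\sum_j(h^2/r_j)r_j+Cr_s\le Ch^2$.

Inexact evaluations add at most $C(\varepsilon^2+\varepsilon h)\le C(\varepsilon^2+h^2)$. ∎

We use the following description of manifolds of unit reach [8, Lemmas 2 and 5]. There are constants $0<c_0<c_1$ and $C$, depending only on $d$, with this property. Let $p\in M$, and let $O:\mathbb R^d\to\mathcal X$ be a linear isometry whose range makes an angle at most $c_0$ with $T_pM$. Then $x\mapsto O^*(x-p)$ is one-to-one on $M\cap B(p,c_1)$. Its inverse $\phi$ is defined on $[-2c_0,2c_0]^d$, maps this cube into $B(p,c_1/2)$, and satisfies $\|\phi'\|+\operatorname{Lip}(\phi')\le C$ there.

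In particular, $\phi([-c_0,c_0]^d)$ contains $M\cap B(p,c_0)$. Also $M\cap B(p,r)$ has volume at least $cr^d$ for $r\le1$, so an $r$-separated subset of $M$ has at most $Cr^{-d}$ points.

*Proof of Theorem 1.* Cover $M$ by $C$ such charts. Rescale each to the unit cube and apply Lemma 1 with $\varepsilon=0$ and $K=k/C$. ∎

*Proof of Theorem 2.* By the volume bound and a union bound over a net, with probability at least $1-1/n$ every point of $M$ is within $\varepsilon=C(\log n/n)^{1/d}$ of a sample. Choose a maximal $c_0/2$-separated set of samples as anchors. There are at most $C$ anchors, and their $c_0$-balls cover $M$.

Fix an anchor $p$ and a small constant $r$. Choose $d$ samples in $B(p,r)$ in turn, each as far as possible from the affine hull of $p$ and the previous choices. Each such distance is at least $r/4$. Indeed, some unit vector $v\in T_pM$ is orthogonal to the directions chosen so far, and some sample is within $Cr^2+\varepsilon$ of $p+rv/2$. The chosen samples are also within $Cr^2$ of $p+T_pM$. Their differences from $p$ therefore span a plane at angle at most $Cr\le c_0$ from $T_pM$. Let $O$ parametrize this plane, and let $\phi$ be the corresponding chart.

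For $z\in[-c_0,c_0]^d$, consider $z$ and its $d$ translates by $4d\varepsilon$ along the coordinate axes. Each is within $\varepsilon$ of the coordinate vector of a sample in the chart. These samples form a well-conditioned simplex of size $C\varepsilon$. By Taylor's formula, affine interpolation on it gives $\phi(z)$ to within $C\varepsilon^2$ and $\phi'(z)$ to within $C\varepsilon$. These are the usual rates for manifold and tangent estimation [1].

Now apply Lemma 1 in each chart with $K=k/C$. To encode a point, find its nearest anchor, apply $O^*$, and carry out the roundings in Lemma 1. Every step takes polynomial time. ∎

## C Lower Bounds

We define the manifold and state three lemmas, which are proved in Section C.1.

**The manifold.** Fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. For a closed dyadic cube $Q\subset[0,1]^d$ with center $z_Q$ and side $H=2^{-\ell}$, $\ell\ge1$, put
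$$y_Q(u)=\big(H^2,\ H(u-z_Q)\big)\in\mathbb R^{d+1}.$$
Let $\Omega_Q$ be a random matrix with $D-d-1$ rows and $d+1$ columns. All entries of all these matrices are independent, and those in row $i$ are uniform on $[-1/i,1/i]$. Define
$$F(u)=\sum_Q\ell^{-2}\,\chi\Big(\frac{u-z_Q}H\Big)\,\Omega_Q\,y_Q(u).$$
At any point, at most $3^d$ terms of level $\ell$ are nonzero, and each has $C^2$ norm $O_d(\ell^{-2})$. Thus $F$ is $C^2$, with norm $O_d(1)$.

Let $M_1$ be the graph of $x\mapsto F(x_1,\dots,x_d)$ over the sphere $\|x\|=2\sqrt d$ in $\mathbb R^{d+1}$. Its volume is $O_d(1)$. Taylor's formula gives a constant $\kappa=\kappa(d)\ge1$ with
$$\operatorname{dist}(p'-p,T_pM_1)\le\tfrac\kappa2\|p'-p\|^2\qquad(p,p'\in M_1).$$
If $p\ne p'$ are both nearest to a point $z$, then
$$\|p'-p\|^2=2\langle p'-p,z-p\rangle\le\kappa\|z-p\|\,\|p'-p\|^2,$$
so $\|z-p\|\ge1/\kappa$. Hence $M=\kappa M_1$ satisfies Assumption 1 with some $V=V_d$.

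**Probes.** For a large integer $L$ and a constant $A=A(d,s)$ to be chosen, put
$$h=2^{-L},\qquad m=\min\{D-d-1,\ L\},\qquad\delta=h^{2+A/m}L^{-4}.$$
We take $D$ and $L$ large enough that $m\ge2A$ and $\delta\ge h^3$. Let $F_m$ consist of the first $m$ coordinates of $F$.

A *probe* in a dyadic cube $Q$ of side $H\in[h,\frac12]$ consists of points $u_0,\dots,u_d\in Q$ and weights with $\sum_l|\gamma_l|\le1$. Its *value* is $\sum_l\gamma_lF_m(u_l)$. It is *strong* if $y=\sum_l\gamma_ly_Q(u_l)$ has norm at least $h^2/L$.

Distinct cubes of a common side are *separated* if their integer grid positions agree modulo $2$. The term of $F$ belonging to one of them then vanishes on all the others.

**Lemma 2.** *For a suitable $A$, the following holds with probability at least $1-4^{-s}$, for all large $L$. Take any $n\ge L$ separated cubes, a strong probe in each, and any list of at most $n/L$ vectors in $\mathbb R^m$. Then the value of some probe is farther than $\delta$ from every linear combination of at most $t=s(d+1)+1$ of these vectors.*

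Since $\sum_s4^{-s}<1$, we can fix one $F$ for which Lemma 2 holds for all $s$ for which $D$ is large enough.

**Witnesses.** Given a large $k$, let $h=2^{-L}$ be the largest power of two with
$$h\le k^{-(1-\theta)/d}(\log k)^{-5}.\tag{4}$$
Since $\theta\le\frac12$, $L$ is of order $\log k$. We will derive a contradiction from the following hypothesis.

> **(H)** Some dictionary of size $k$ in $\mathbb R^m$ represents $F_m(u)$ to within $\delta$ for all $u$ in a measurable set $G\subset[0,1]^d$ with $|G|\ge\frac12$.

Let $S(u)$ be the lexicographically first optimal support of size $s$, which is a measurable function of $u$. Let $c_i(u)$ be optimal coefficients for it. For an index set $I$, put $G_I=\{u\in G:I\subset S(u)\}$.

For the next two lemmas assume $\theta>0$. Then $k\ge h^{-d}$ for large $k$. Apply (2) with
$$R^d=L^4kh^{2d},\qquad r_s=L^3h^2.\tag{5}$$
Set $\nu_0=0$ and $\nu_j=d+1-e_{j-1}$ for $1\le j\le s$. Thus $\nu_j=j$ for sparse codes, and $\nu_j=\min\{j,1\}$ for additive codes.

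Call the dyadic cubes of side $h$ *cells*. Let $E$ be a measurable subset of a cell, with closed convex hull $\widehat E$. Its *widths* are
$$b_i(E)=\inf_{W}\ \sup_{u\in E}\operatorname{dist}(u,W),\qquad1\le i\le d,$$
where $W$ ranges over affine spaces of dimension $i-1$. They are at most $\sqrt d\,h$, nonincreasing in $i$, and monotone under inclusion. By convention, $b_0(E)=h$.

If $|E|>0$, John's theorem gives a point $x$ and an invertible matrix $B$ with $x+B\mathbb B\subset\widehat E\subset x+dB\mathbb B$, where $\mathbb B$ is the unit ball. The widths of an ellipsoid are its semi-axes, so the singular values of $B$ satisfy
$$\sigma_i(B)\le b_i(E)\le d\,\sigma_i(B),\qquad\text{and}\qquad|\widehat E|\le C\,b_1(E)\cdots b_d(E).\tag{6}$$

Call $E$ *regular* if $|E|>0$ and every convex set $U\subset\widehat E$ with $|U|\le|\widehat E|/2$ satisfies $|E\setminus U|\ge|E|/(4dL)$.

A *witness* in a cell $q$ is an index set $I$ of size $j\in\{0,\dots,s\}$, together with a regular set $E\subset G_I\cap q$, such that $b=b_{\nu_j}(E)$ satisfies $b\ge r_s$ and
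$$|E\cap G_{I'}|\le(b/R)^{d(|I'|-j)}\,|E|\qquad\text{for all }I'\supset I.\tag{7}$$
In words, the points of $E$ share the atoms $I$, they occupy a wide region, and no further group of atoms is popular among them.

**Lemma 3.** *Under (H), fewer than a quarter of the cells contain a witness.*

**Lemma 4.** *If a cell $q$ contains no witness and $|G\cap q|\ge h^d/4$, then $r_0\ge ch$.*

### C.1 Proofs

*Proof of Lemma 2.* We use Warren's bound [22], in the form given in [10]: $N\ge P$ real polynomials of degree at most $2$ in $P$ variables have at most $(16eN/P)^P$ sign vectors in $\{-,0,+\}^N$. The constants in this proof do not depend on $A$.

Fix $L$ and $n\le h^{-d}$. Round the points and weights of each probe to multiples of $h^4$, keeping the points in their cube. The value moves by at most $Ch^4\le\delta$, and a strong probe still has $\|y\|_\infty\ge ch^2/L$. There are at most $h^{-Cn}$ choices of cubes and rounded probes.

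Fix one such choice. In each of its cubes $Q$, select the column of $\Omega_Q$ that multiplies the largest coordinate of $y$ in absolute value. Condition on all other columns of all matrices. By separation, the $nm$ coordinates of the probe values are now independent. Each is uniform on an interval of length at least
$$c\,(h^2/L)\cdot L^{-2}\cdot m^{-1}\ge ch^2L^{-4}.$$
So the probability that all of them lie within $3\delta$ of $nm$ prescribed numbers is at most
$$(Ch^{A/m})^{nm}\le h^{(A-C)n},\tag{8}$$
where we used $m\le L$.

We next count the arrays of prescribed numbers that have to be considered. We may assume that the list has $g=\lfloor n/L\rfloor$ vectors. There are at most $g^{tn}\le h^{-Cn}$ ways to choose $t$ of them for each probe. Given this choice, the $nm$ coordinates of the linear combinations are quadratic polynomials in $P=gm+tn$ real variables, and $n\le P\le(t+1)n$.

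Only combinations with coordinates in $[-C,C]$ can approximate the values. Compare each coordinate with every multiple of $h^4$ in this interval. This gives of order $nmh^{-4}$ polynomials, and hence at most $h^{-Cn}$ sign vectors. A sign vector determines all the coordinates to within $h^4\le\delta$.

If the conclusion fails, the rounded values are therefore within $3\delta$, coordinatewise, of one of $h^{-Cn}$ fixed arrays. By (8) and a union bound, the total probability of failure is at most $\sum_{L\ge1}\sum_{n\ge1}2^{-L(A-C)n}$. This is at most $4^{-s}$ for large $A$. ∎

*Proof of Lemma 3.* Suppose that at least $h^{-d}/4$ cells contain a witness. We will find many strong probes whose values are represented by few atoms.

*Step 1: a common scale.* Assign to each witness the least power of two $H\ge\max\{h,h^2/b\}$. Since $r_s\le b\le\sqrt d\,h$,
$$h\le H\le2L^{-3},\qquad h^2\le Hb\le2\sqrt d\,h^2.$$
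There are at most $L$ scales and $2^d$ parity classes, and a cube of side $H$ contains $(H/h)^d$ cells. So for some $H$ there are
$$n_0\ge cH^{-d}/L\ge cL^2$$
separated cubes of side $H$, each containing a witness of scale $H$. Fix one such witness in each. Put
$$p=\frac{(2\sqrt d)^dH^{-d}}{L^3k}.$$
Then $p\le1$ and $pk\le Cn_0/L^2$. By (5), each chosen witness has $(b/R)^d\le p/L$.

Draw independent sets $J_0,\dots,J_d\subset\{1,\dots,k\}$, each containing every index independently with probability $p$. Let $J$ be their union.

*Step 2: finding one point.* Fix a chosen witness $(I,E)$, with $|I|=j$, and a measurable $E'\subset E$ with $|E'|\ge|E|/(4dL)$. Let $Z$ be the fraction of points $u\in E'$ with $S(u)\setminus I\subset J_l$. Then $\mathbb EZ=p^{s-j}$. For independent uniform $u,u'\in E'$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,p^{-|(S(u)\cap S(u'))\setminus I|}\le1+\mathbb E_u\sum_{\emptyset\ne N\subset S(u)\setminus I}p^{-|N|}\,\frac{|E\cap G_{I\cup N}|}{|E'|}.$$
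By (7), each summand is at most $4dL\cdot L^{-|N|}\le4d$. The Cauchy–Schwarz inequality gives
$$\mathbb P(Z>0)\ge(1+4d\,2^s)^{-1}.$$

*Step 3: finding a simplex.* Take $x$ and $B$ as in (6). Put $\xi(u)=(1,B^{-1}(u-x))\in\mathbb R^{d+1}$, which has norm at most $d+1$ on $\widehat E$. There is $c'=c'(d)>0$ such that, for every unit vector $\omega\in\mathbb R^{d+1}$, the convex set
$$\{u\in\widehat E:|\langle\omega,\xi(u)\rangle|\le c'\}$$
has at most half the volume of $\widehat E$. Indeed, this set is empty if the last $d$ coordinates of $\omega$ have norm at most $1/(4d)$. Otherwise it lies in a slab of width at most $8dc'$ in the coordinates $B^{-1}(u-x)$.

For $l=0,\dots,d$ in turn, choose a unit vector $\omega$ orthogonal to $\xi(u_0),\dots,\xi(u_{l-1})$. Then look for $u_l\in E$ with
$$|\langle\omega,\xi(u_l)\rangle|>c',\qquad S(u_l)\setminus I\subset J_l.$$
By regularity, Step 2 applies conditionally on $J_0,\dots,J_{l-1}$. So all $d+1$ points are found with probability at least $c$. In that event, the matrix $\Xi$ with columns $\xi(u_l)$ has bounded entries and $|\det\Xi|\ge(c')^{d+1}$. Hence $\|\Xi^{-1}\|\le C$.

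*Step 4: cancelling the shared atoms.* Let $Q$ be the cube of side $H$ that contains the witness. For $\gamma\in\mathbb R^{d+1}$,
$$y=\sum_l\gamma_ly_Q(u_l)=H\begin{pmatrix}1&0\\(x-z_Q)/H&\mathrm{Id}\end{pmatrix}\begin{pmatrix}H&0\\0&B\end{pmatrix}\Xi\,\gamma.$$
The first and third matrices have bounded inverses. By (6) and $H\ge b/\sqrt d$, the middle one has at least $\nu_j+1$ singular values that are at least $b/d$. There is therefore a subspace of dimension $\nu_j+1$ on which
$$\|y\|\ge cHb\,\|\gamma\|_1\ge ch^2\|\gamma\|_1.$$

The equations $\sum_l\gamma_lc_i(u_l)=0$, for $i\in I$, have rank at most $\nu_j$. For sparse codes there are $j$ of them, and for additive codes they all coincide. So the subspace contains a solution with $\|\gamma\|_1=1$.

This solution defines a probe in $Q$, which is strong for large $L$. Its value is within $\delta$ of the same weighted sum of the reconstructions of the $F_m(u_l)$. In that sum the atoms of $I$ cancel. What remains is a combination of $a_0$ and at most $s(d+1)$ atoms indexed by $J$.

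*Step 5: counting.* Let $n$ be the number of chosen cubes in which the construction succeeds. Then
$$\mathbb En\ge cn_0,\qquad\mathbb E\,L(|J|+1)\le L\big((d+1)pk+1\big)\le Cn_0/L.$$
For large $L$, some outcome has $n\ge L(|J|+1)$. This contradicts Lemma 2. ∎

*Proof of Lemma 4.* We begin with two observations.

First, any $E\subset q$ with $|E|>h^d|\widehat E|$ has a regular subset of measure at least $|E|/2$. To see this, repeatedly replace the current set by its intersection with a convex set that violates regularity. Each replacement at least halves the volume of the hull, and keeps a fraction at least $1-1/(4dL)$ of the measure. After $2dL$ replacements, the measure would be at least $|E|/2>h^d|\widehat E|/2$, while the hull would have volume at most $h^{2d}|\widehat E|$. This is impossible, so the process stops earlier.

Second, for $1\le i\le s$ put $\Phi_i(b)=(R/b)^{di}(r_i/b)^{e_{i-1}}$. By (2), for $i<s$,
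$$\frac{\Phi_{i+1}(b)}{\Phi_i(b)}=\Big(\frac{r_i}b\Big)^{d+e_i-e_{i-1}}\le1\qquad\text{whenever }b\ge r_i.\tag{9}$$

We now show by downward induction on $j=s,\dots,1$ that, for every $I$ of size $j$ and every measurable $E\subset G_I\cap q$,
$$|E|\le C\,\Pi_j(E)\,r_j^{\,e_{j-1}},\qquad\text{where }\ \Pi_j(E)=\prod_{i=1}^{\nu_j-1}b_i(E).\tag{10}$$
By (6),
$$|\widehat E|\le C\,\Pi_j(E)\,b_{\nu_j}(E)^{e_{j-1}}.\tag{11}$$
If $|E|\le h^d|\widehat E|$, then (10) follows from (11), because $h^{d+e_{j-1}}\le h^{2e_{j-1}}\le r_j^{e_{j-1}}$. Otherwise, the first observation and the monotonicity of the widths let us assume that $E$ is regular.

Put $b=b_{\nu_j}(E)$. If $b\le r_j$, then (11) again gives (10). Suppose that $b>r_j$, so that $b\ge r_s$. Since $(I,E)$ is not a witness, (7) fails for some $I'$ of size $j'$, with $j<j'\le s$. This is impossible when $j=s$, which settles the base case.

When $j<s$, apply the induction hypothesis to $E\cap G_{I'}$. The product $\Pi_{j'}$ has $e_{j-1}-e_{j'-1}$ more factors than $\Pi_j$, and each of these is at most $b$. Therefore
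$$\begin{aligned}|E|&\le C\,(R/b)^{d(j'-j)}\,\Pi_j(E)\,b^{\,e_{j-1}-e_{j'-1}}\,r_{j'}^{\,e_{j'-1}}\\&=C\,\Pi_j(E)\,r_j^{\,e_{j-1}}\,\frac{\Phi_{j'}(b)}{\Phi_j(b)}.\end{aligned}$$
The last ratio is at most $1$ by (3) and (9). This proves (10).

Finally, assume $r_0\le h$, since otherwise there is nothing to prove. Take a regular $E\subset G\cap q$ with $|E|\ge h^d/8$. The pair $(\emptyset,E)$ has $b=h\ge r_s$ and is not a witness. So (7) fails for some $I'$ of size $1\le j'\le s$. By (10), (9) and (2),
$$\frac{h^d}8\le(R/h)^{dj'}\,|E\cap G_{I'}|\le Ch^d\,\Phi_{j'}(h)\le Ch^d\,\Phi_1(h)=Ch^d\Big(\frac{r_0}h\Big)^{2d}.$$
Hence $r_0\ge ch$. ∎

### C.2 Proof of Theorem 3

We first show that (H) is false for large $k$.

Suppose that $\theta>0$. Since $|G|\ge\frac12$, at least a third of the cells have $|G\cap q|\ge h^d/4$. By Lemma 3, one of them contains no witness, and Lemma 4 gives $r_0\ge ch$. On the other hand, (3), (5) and (4) give
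$$\frac{r_0}h\le L^4\,h\,k^{(1-\theta)/d}\le\frac C{\log k}.$$
This is a contradiction for large $k$.

Suppose that $\theta=0$. The set $G$ meets at least half the cells, and so it meets $n\ge2^{-d-1}h^{-d}$ separated cells. By (4), $n\ge L(k+1)$ for large $k$. In each of these cells, a single point of $G$ with weight $1$ is a strong probe. Its value is within $\delta$ of a combination of $s+1$ of the vectors $a_0,\dots,a_k$. This contradicts Lemma 2.

Now take any dictionary of size $k$ in $\mathcal X$. Divide its vectors by $\kappa$ and project them onto the coordinates of $F_m$. This operation is linear, so it preserves codes, and it does not increase distances. Since (H) is false, the resulting error exceeds $\delta$ on at least half of $[0,1]^d$. The image of the uniform distribution on $M$ under $\kappa(x,F)\mapsto(x_1,\dots,x_d)$ has density at least $c$ on that cube. Hence
$$\mathcal E_\mu(\mathbf a)\ge c\,\delta^2=c\,h^4\,h^{2A/m}L^{-8}.$$
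By the choice of $h$ in (4), $h^4\ge ck^{-\alpha}(\log k)^{-20}$. Also, $h^{2A/m}$ is a constant if $m=L$, and is at least $k^{-C/D}$ if $m=D-d-1$. Therefore
$$\mathcal E^*_{k,s}(\mu)\ge c\,k^{-\alpha-C/D}(\log k)^{-28}.\qquad∎$$
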